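# A short proof that min-max optimization and its sensitivity analysis are polynomially equivalent, given a feasible solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an optimal solution to a combinatorial optimization problem with a min-max objective. The exact tolerances of an element tell us how far its cost can rise or fall before that solution stops being optimal. Ramaswamy, Chakravarti and Ghosh proved that, provided a feasible solution can be found in polynomial time, the tolerances are polynomially computable exactly when the problem is polynomially solvable. We give a short, self-contained proof of this theorem that needs no formulas for the tolerances. In the harder direction it keeps one feasible solution fixed throughout, and it solves an instance with $n$ elements by asking at most $2n$ times whether a lower tolerance is infinite.

## 1. Introduction

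Sensitivity analysis asks how an optimal solution responds to changes in the data. In the *tolerance approach* a single cost varies, and we seek the range over which a given optimum stays optimal. Since an optimum is supplied with the input, one might hope that this is easier than solving the problem.

For min-sum objectives, Ramaswamy and Chakravarti [5] and Van Hoesel and Wagelmans [8] showed that under mild conditions it is not. For min-max objectives, Chakravarti and Wagelmans [1] computed stability radii and tolerances in polynomial time from a polynomial optimization algorithm. Formulas and algorithms for min-max tolerances were later studied by Goldengorin, Jäger and Molitor [4] and by Turkensteen and Jäger [7]. The min-max equivalence that we reprove is the main theorem of Ramaswamy, Chakravarti and Ghosh [6], whose paper supersedes part of [5] and is the closest earlier work.

The proof in [6] begins with a case analysis that expresses the tolerances through "best critical solutions" and their second largest costs. To pass from tolerances to optimization, it makes a feasible solution optimal by raising costs, and then restores the costs one at a time. Each time optimality is lost, a two-phase subroutine constructs a best critical solution. That subroutine rests on a rank transformation and a lemma on truncated costs. For $n$ elements, the reduction makes $O(n^2)$ tolerance queries.

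Our observation is that if the costs are restored *from cheapest to dearest*, the first loss of optimality already occurs at the optimal value. The solution therefore never needs updating, and one deletion pass finishes the job. Best critical solutions, second largest costs, the rank transformation, the truncation lemma and the induction over successive optima all become unnecessary.

The ingredients are not new. Levelling costs to make a solution optimal, and probing an element by raising its cost, both come from [6]. Scanning elements by cost is the threshold method for bottleneck problems (see Edmonds and Fulkerson [3]). The deletion pass is the usual way to extract a minimal set, known in linear programming as the deletion filter (Chinneck and Dravnieks [2]). The easier direction uses only the familiar fact that min-max optimality depends on the order of the costs alone.

We work in the setting of [6].

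**Definition 1.** An instance $I=(G,F,c)$ of a *combinatorial optimization problem (COP) with min-max objective* consists of a set $G$ of $n$ elements, a rational cost $c_x$ for each $x\in G$, and a family $F$ of subsets of $G$, called *(feasible) solutions*. A nonempty solution $g$ costs $c(g)=\max_{x\in g}c_x$. The task is to find a solution of least cost.

The family $F$ may be given implicitly. We adopt two conventions.

1. Changing element costs gives another instance of the same problem. This is also used throughout [6].
2. We know whether $\emptyset$ is feasible. If it is, it has a known finite cost $c(\emptyset)$, which is arbitrary and is unaffected by element costs. In [6], an infeasible empty set is recorded by writing $c(\emptyset)=\infty$.

**Definition 2.** Let $f$ be optimal for $I$ and let $e\in G$. Let $J_e$ be the set of real $t$ for which $f$ is optimal when $c_e$ is replaced by $t$. The *exact lower and upper tolerances* of $e$ are
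$$\alpha_e=c_e-\inf J_e,\qquad \beta_e=\sup J_e-c_e .$$

**Definition 3.** With a COP $P$ we associate two problems.

> **Problem SA($P$):** Sensitivity analysis
> **Input:** An instance $I$ of $P$ and an optimal solution $f$
> **Output:** $\alpha_e$ and $\beta_e$ for all $e\in G$

> **Problem INF($P$):** Infinite lower tolerance
> **Input:** An instance $I$ of $P$, an optimal solution $f$, and $e\in G$
> **Output:** Whether $\alpha_e=\infty$

Section 2 proves one property of tolerances for each direction of the equivalence. Section 3 deduces the equivalence, and Section 4 concludes. We write $S+e$ for $S\cup\{e\}$ and $S-x$ for $S\setminus\{x\}$. The examples and remarks are not used in the proofs.

**Example 1.** Consider the bottleneck traveling salesperson problem with the following distances.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | – | 1 | 3 | 2 |
| **2** | 1 | – | 6 | 5 |
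| **3** | 3 | 6 | – | 4 |
| **4** | 2 | 5 | 4 | – |

Let $e_i$ be the edge of cost $i$. The three tours are $f_1=\{e_1,e_3,e_4,e_5\}$, $f_2=\{e_1,e_2,e_4,e_6\}$ and $f_3=\{e_2,e_3,e_5,e_6\}$. They cost 5, 6 and 6.

## 2. Properties of $\alpha_e$ and $\beta_e$ under a min-max objective

Let $D$ be the set of element costs of $I$, together with $c(\emptyset)$ if $\emptyset\in F$. The points of $D$ and the open intervals into which they cut the real line form at most $2n+3$ *cells*.

**Proposition 1.** *For every optimal solution $f$ and every $e\in G$, the set $J_e$ is a union of cells.*

PROOF. When $c_e$ is replaced by $t$, the cost of each solution is one of the functions $d$, $t$ or $\max\{d,t\}$, with $d\in D$. How two such costs compare is determined by how $t$ compares with the members of $D$, and this is constant on each cell. ∎

**Example 2 (running example).** Take $f=f_1$ and $e=e_6$. The tours cost $5$, $\max\{4,t\}$ and $\max\{5,t\}$. Hence $J_e=[5,\infty)$, $\alpha_e=1$ and $\beta_e=\infty$.

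We next show that a lower tolerance can detect whether a set contains a solution. Call a subset of $G$ *free* if it contains no nonempty solution. Fix a *reference solution* $f$: take $f=\emptyset$ if the empty set is feasible, and any solution otherwise. It need not be optimal for $I$. Put
$$h=c(f),\qquad L=\{x\in G: c_x<h\}.$$
For $S\subseteq L$, let $I_S$ be the instance in which the elements of $S$ keep their costs and all other elements cost $h$.

**Proposition 2.** *Let $S\subseteq L$ be free and let $e\in L\setminus S$. Then $f$ is optimal for $I_S$. With respect to $I_S$ and $f$,*
$$\alpha_e=\begin{cases}\infty&\text{if } S+e \text{ is free},\\ 0&\text{otherwise.}\end{cases}$$

PROOF. Every nonempty solution has an element outside $S$, and so costs $h$ in $I_S$. If the empty set is feasible, it is $f$ and also costs $h$. Thus $f$ is optimal.

Now lower the cost of $e$ by any positive amount. The solutions cheaper than $h$ are then exactly the nonempty solutions contained in $S+e$. The solution $f$ still costs $h$, since it is empty or has an element outside $L$. So $f$ stays optimal if and only if $S+e$ is free. ∎

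## 3. Complexity of sensitivity analysis

We first obtain the tolerances from an algorithm for $P$.

**Theorem 1.** *If a COP $P$ with min-max objective is polynomially solvable, then so is SA($P$).*

PROOF. Fix $e$ and pick one value $t$ from each cell: the points of $D$, the midpoints of consecutive points, $\min D-1$ and $\max D+1$. For each, solve the instance with $c_e$ replaced by $t$, and check whether the given solution attains the optimal value. By Proposition 1 this determines $J_e$, and hence $\alpha_e$ and $\beta_e$. ∎

For the converse, suppose that we have an algorithm for INF($P$). Let TEST($S,e$) be its answer on the input $(I_S,f,e)$. By Proposition 2, if $S\subseteq L$ is free and $e\in L\setminus S$, then this input is legitimate, and TEST($S,e$) is true exactly when $S+e$ is free.

```
Algorithm GROW_AND_PRUNE
Input:  an instance I and a reference solution f
Output: an optimal solution to I

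S ← ∅
for each e in L, in nondecreasing order of cost, do
    if TEST(S, e) then
        S ← S + e                                  /* grow  */
    else
        for each x in S do
            if not TEST(S − x, e) then S ← S − x   /* prune */
        return S + e
return f
```

**Example 3 (running example).** Take $f=f_2$, so that $L=\{e_1,\dots,e_5\}$. The set $S$ grows to $\{e_1,e_2,e_3,e_4\}$, and the test fails at $e_5$. Pruning removes only $e_2$, and the algorithm returns $f_1$.

**Theorem 2.** *Let $P$ be a COP with min-max objective for which a feasible solution to each instance can be found in polynomial time. If INF($P$) is polynomially solvable, then so is $P$. At most $2n$ calls to INF($P$) are needed.*

PROOF. Find a reference solution and run GROW_AND_PRUNE. Each element causes at most one test in each loop, and the remaining work is polynomial. The set $S$ is always free: it starts empty, it grows only when the result is free, and subsets of free sets are free. So Proposition 2 applies to every test.

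If the last line is reached, then $S=L$ is free. A solution cheaper than $f$ would be a nonempty subset of $L$, so $f$ is optimal.

Otherwise pruning begins at some element $e$. At that moment the free set $S$ contains every element cheaper than $e$, so every nonempty solution costs at least $c_e$. The empty set, if feasible, costs $h>c_e$.

Pruning keeps $S+e$ non-free, so the final set $S+e$ contains a nonempty solution $g$. We have $e\in g$ because $S$ is free. Every surviving $x\in S$ also lies in $g$, since otherwise $S-x+e$ contained $g$ when $x$ was tested, and $x$ would have been removed. Hence the output is the solution $g$. It costs $c_e$ and is therefore optimal. ∎

An algorithm for SA($P$) also solves INF($P$), so the two theorems give the main result of [6].

**Corollary 3.** *Let $P$ be a COP with min-max objective for which a feasible solution to each instance can be found in polynomial time. Then SA($P$) is polynomially solvable if and only if $P$ is.*

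**Remark 1.** Theorem 4 of [6] is stated for two decision problems, LM1 for $e\in f$ and LM2 for $e\notin f$. They ask whether some solution has $e$ as a largest element and all its other costs below a threshold. The threshold is the second largest cost in $f$, counted with multiplicity, for LM1, and it is the cost of $f$ for LM2.

On our inputs $(I_S,f,e)$ the threshold is always $h$. Indeed, if $e\in f$, then $f$ contains both $e$ and an element outside $L$, each of cost $h$. So both problems ask whether $S+e$ fails to be free, and our proof gives that formulation too.

**Remark 2.** The proof of Theorem 1 solves $O(n)$ instances per element, whereas [6] solves two. Our two extreme values of $t$ in fact suffice.

Let $g^-$ and $g^+$ be the limits of the cost of a solution $g$ as $t\to-\infty$ and $t\to+\infty$. Its cost at $t$ is
$$\min\{g^+,\max\{t,g^-\}\}=\max\{g^-,\min\{t,g^+\}\}.$$
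With $A=\min_g g^-$ and $B=\min_g g^+$, the optimal value is therefore $\min\{B,\max\{t,A\}\}$. Since $A\in D\cup\{-\infty\}$, $B\in D\cup\{\infty\}$ and $A\le B$, the optimal values at $\min D-1$ and $\max D+1$ reveal $A$ and $B$. For the given optimum $f$, we have $t\in J_e$ exactly when
$$\max\{f^-,\min\{t,f^+\}\}\le\min\{B,\max\{t,A\}\}.$$
This amounts to four inequalities. Of these, $\min\{t,f^+\}\le\max\{t,A\}$ always holds, and $f^-\le B$ holds because $J_e\neq\emptyset$. The other two give
$$\alpha_e=\begin{cases}c_e-f^-&\text{if }A<f^-,\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \beta_e=\begin{cases}B-c_e&\text{if }B<f^+,\\ \infty&\text{otherwise.}\end{cases}$$

## 4. Conclusion

We have reproved that a min-max COP and its sensitivity analysis are polynomially equivalent whenever a feasible solution is easy to find. As in [6], that assumption is used only in passing from tolerances to optimization, and this direction needs only to know which lower tolerances are infinite. The bound on the number of such queries drops from $O(n^2)$ to $2n$.

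Every tolerance queried is either $0$ or $\infty$, and in every instance queried all solutions are optimal. Consequently, for an NP-hard min-max problem with easily found feasible solutions, even distinguishing these two values on such instances is impossible in polynomial time unless $\mathrm P=\mathrm{NP}$. The bottleneck traveling salesperson problem on complete graphs is one example.
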